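\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ate}{\delta_{\rm ATE}}
\newcommand{\Vcl}{V_{\rm cl}}
\newcommand{\calU}{\mathcal U}
\newcommand{\calC}{\mathcal C}
\newcommand{\calM}{\mathcal M}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{document}
\title{Optimal Design and Analysis of Randomized Clinical Trials\\ with Sparse Strata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a randomized clinical trial has many small strata, classical efficiency theory says neither how to assign the patients nor how to combine the resulting $2\times2$ tables. We solve the two problems jointly for the average treatment effect with a binary outcome. We find the exact local asymptotic minimax risk over all estimators and all sequential designs, including covariate-adaptive and response-adaptive ones. There is no condition on the number or sizes of the strata, or on the heterogeneity of the risk differences. A single procedure attains the bound uniformly over all populations, is exactly unbiased, and has a consistent variance estimator. For small treatment effects and beta-distributed baseline risks, the solution is explicit: Efron's biased coin within strata is optimal among all designs with the same range of assignment probabilities, and the efficient estimator is a reweighted Mantel-Haenszel estimator with a continuity correction. For small effects and arbitrary baseline risks, blocks of size two come within 4.4\% of the optimum. We also show that the classical bound is unattainable with sparse strata outside two degenerate cases, and that response-adaptive assignment can strictly outperform every outcome-blind design even when treatment has no effect in any stratum.
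\end{abstract}

\section{Introduction}

The Mantel-Haenszel (MH) methods (Mantel and Haenszel 1959; Greenland and Robins 1985) are widely used in randomized clinical trials, in part because they tolerate small strata. Such strata are common. A multicenter trial stratified by site and disease stage may have only a handful of patients in each $2\times2$ table. Whoever plans such a trial must decide how to randomize and how to combine the tables.

Qiu et al.\ (2024) recast the MH risk difference estimator as a method of covariate adjustment under random sampling of patients. They showed that it estimates the average treatment effect (ATE) with large, sparse, or mixed strata, provided that the risk differences in the sparse strata do not vary too much. In their simulations with sparse or mixed strata, none of the MH, post-stratification, G-computation, and unadjusted estimators was reliably the most efficient. This leaves open what precision such a trial can achieve, and by what means.

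For a fixed population, the answer is known. Hahn (1998) gave the efficiency bound for given assignment probabilities. Armstrong (2022) showed that no sequential design improves on this bound at the Neyman allocation; see also Hahn et al.\ (2011), Bai et al.\ (2023), and Li and Simchi-Levi (2026). With large strata and a given allocation ratio, post-stratification is efficient whichever of the usual randomization schemes is used (Ye et al.\ 2022). In all of these results, the response probabilities of every stratum can be learned. That is impossible when the number of strata is proportional to the sample size.

Less is known outside the fixed-population setting. Zeng et al.\ (2024) studied minimax rates with many strata and unknown propensity scores. Cytrynbaum (2026) studied how far covariate-balancing designs fall short of Hahn's bound as the dimension grows. Sudijono et al.\ (2026) optimized jointly over designs and estimators in the worst case over potential outcomes, where strata are of no help. For a given design, leave-one-out adjustment is unbiased (Wu and Gagnon-Bartsch 2018), and Spiess (2025) characterized the unbiased estimator with the smallest average variance under a given prior. To our knowledge, no earlier work identifies the best variance over all designs and all estimators with sparse strata.

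In this article, we determine that variance and attain it. The bound is the value of a convex problem posed on a single stratum. It covers the large, sparse, and mixed regimes at once, and reduces to the classical bound in the first. We attain it without prior knowledge of the population. We then solve the problem in closed form in the beta-binomial model with small treatment effects, where the answer consists of two familiar tools: the biased coin of Efron (1971) and the MH numerator.

Our proofs borrow several ideas. Passing from incidental parameters to a mixture model follows Bickel and Klaassen (1986) and Strasser (1996). Information bounds for sums of latent variables are due to Zhang (2005), and the link between finite information and unbiased estimation is from van der Vaart (1991). We combine these with the van Trees argument (Gill and Levit 1995), the path counts of Girshick et al.\ (1946), and a minimax exchange familiar from optimal design (Elfving 1952). Learning the design from a small pilot is an extrapolation problem in the spirit of Good and Toulmin (1956).

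Section \ref{sec:setup} gives the setup and background. Section \ref{sec:main} presents the bound, its attainment, and the explicit solution. Section \ref{sec:ext} describes two departures from the classical theory. Section \ref{sec:num} gives a numerical illustration, and Section \ref{sec:disc} discusses implications and limitations. Proofs are collected in the Supplement.

\section{Setup and Review}\label{sec:setup}

\subsection{Setup}

A patient has a stratum $Z\in\{1,2,\dots\}$ and binary potential outcomes $Y^{(0)},Y^{(1)}$. A \emph{population} $P$ is described by $\rho_k=P(Z=k)$ and $p_k=(p_{0k},p_{1k})$, where $p_{ak}=E(Y^{(a)}\mid Z=k)$. These are unknown and unrestricted, and $P$ may change with the sample size. The estimand is $\ate=\sum_k\rho_k\delta_k$, with $\delta_k=p_{1k}-p_{0k}$. For a generic $p=(p_0,p_1)$, write $\delta=p_1-p_0$ and $\sigma_a^2=p_a(1-p_a)$.

The trial enrolls $n$ independent patients from $P$, one at a time. Fix a closed interval $\Pi\subseteq[0,1]$ that meets $(0,1)$. A \emph{design} assigns patient $i$ to treatment ($A_i=1$) by a fresh coin with success probability $\pi_i\in\Pi$, after which $Y_i=Y_i^{(A_i)}$ is observed. The probability $\pi_i$ may be any function of $Z_i$, the earlier data $(Z_j,A_j,Y_j)_{j<i}$, and an independent random seed. A design is \emph{outcome-blind} if it does not use the outcomes.

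Taking $\Pi=\{\pi\}$ gives simple randomization, as in Qiu et al.\ (2024). Taking $\Pi=[0,1]$ allows every sequential design, including permuted blocks, minimization (Pocock and Simon 1975), and response-adaptive randomization. The choice $\Pi=[\eta,1-\eta]$ limits how predictable an assignment can be.

Stratum $k$ contains $n_k$ patients, of whom $n_{.1k}$ are treated, $n_{1.k}$ respond, and $n_{11k}$ are treated responders. For a generic $2\times2$ table $x$, let $x_{ya}$ be the count with outcome $y$ in arm $a$, let $|x|$ be the total, and put
\[
p^x=p_1^{x_{11}}(1-p_1)^{x_{01}}p_0^{x_{10}}(1-p_0)^{x_{00}}.
\]

\subsection{Review: MH risk difference estimator}

The MH risk difference estimator is
\[
\hat\delta_{\rm MH}=\frac{\sum_k(n_{11k}-n_{.1k}n_{1.k}/n_k)}{\sum_kw_k},\qquad w_k=\frac{n_{.1k}(n_k-n_{.1k})}{n_k},
\]
with sums over nonempty strata. It averages the within-stratum differences in proportions $\hat\delta_k$ with weights $w_k$. Under simple randomization, $E(w_k\mid n_k)=\pi(1-\pi)(n_k-1)$, so small strata receive less weight than they have in the ATE. This is why Qiu et al.\ (2024) restrict the variation of the $\delta_k$. We impose no such restriction.

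\subsection{Review: the classical efficiency bound}

For a patient treated with probability $\pi\in(0,1)$ and any constant $m$, the quantity
\[
\phi(\pi,m)=\frac{A(Y-m)}{\pi}-\frac{(1-A)(Y-m)}{1-\pi}
\]
is unbiased for the risk difference in that patient's stratum. Its variance within the stratum is
\begin{equation}\label{eq:one}
\frac{\sigma_1^2}{\pi}+\frac{\sigma_0^2}{1-\pi}+\frac{\{(1-\pi)p_1+\pi p_0-m\}^2}{\pi(1-\pi)}.
\end{equation}
If $\pi$ and $m$ can be tuned to each stratum, this falls to
\[
s(p)=\inf_{\pi\in\Pi\cap(0,1)}\Big(\frac{\sigma_1^2}{\pi}+\frac{\sigma_0^2}{1-\pi}\Big).
\]
The function $s$ is continuous, and equals $(\sigma_0+\sigma_1)^2$ when $\Pi=[0,1]$. The classical bound on $n$ times the variance of an ATE estimator is $\Vcl=\var(\delta_Z)+E\,s(p_Z)$.

\section{Main results: optimal design and analysis}\label{sec:main}

\subsection{One description of all asymptotic regimes}

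Let $\Theta=[0,\infty]\times[0,1]^2$, with points $\theta=(\lambda,p)$. The \emph{profile} $\mu_n(P)$ is the probability measure on $\Theta$ that puts mass $\rho_k$ at $(n\rho_k,p_k)$. It is the distribution, for a random patient, of the expected size and the response probabilities of that patient's stratum.

We call any probability measure on $\Theta$ a profile and use the topology of weak convergence. The space of profiles is compact, so every sequence of populations has a subsequence whose profiles converge. Under large-stratum asymptotics, the limit is concentrated on $\lambda=\infty$. Under sparse-stratum asymptotics, it is concentrated on finite $\lambda$, and mixed regimes have both parts. Mass at $\lambda=0$ represents patients who are alone in their strata. In this notation, $\Vcl(\mu)=\var_\mu(\delta)+\int s\,d\mu$.

A patient whose stratum has expected size $\lambda$ ends up in a stratum of size $N\ge1$ with limiting probability
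\[
q_N(\lambda)=e^{-\lambda}\lambda^{N-1}/(N-1)!,\qquad q_N(\infty)=0 .
\]

\subsection{The efficiency bound over all designs}

Consider one stratum with response probabilities $p$. Its $N$ patients arrive at the order statistics of $N$ independent uniform times in $[0,1]$, where time stands for the fraction of the trial already enrolled. A \emph{stratum rule} has two components.
\begin{itemize}
\item A \emph{policy} chooses each assignment probability in $\Pi$. It may use a random seed, the arrival times so far, and the earlier assignments and outcomes in the stratum. It does not know $N$.
\item A square-integrable \emph{score} $f$ is computed from the completed record of the stratum. It must satisfy $E_p(f\mid N)=N\delta$ for all $N\ge 1$ and all $p\in[0,1]^2$.
\end{itemize}
Let $r_N(p)=\var_p(f\mid N)/N$ be the variance per patient, and define
\begin{equation}\label{eq:V}
V(\mu)=\var_\mu(\delta)+\int_{\lambda=\infty}s(p)\,d\mu+\inf_{\text{rules}}\ \sum_{N\ge1}\int q_N(\lambda)\,r_N(p)\,d\mu .
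\end{equation}
The infimum is outside the integral, because one rule must serve all small strata.

This is a convex problem. Under any policy, the final table equals $x$ with probability $c(x)p^x$ given $N=|x|$. The weights $c$ do not depend on $p$ and range over a convex set $\calC$. It suffices to consider scores that depend only on the table (Lemma \ref{lem:table}). With $u=cf$ and $0/0=0$, unbiasedness and variance become
\begin{equation}\label{eq:convex}
\sum_{|x|=N}u(x)p^x=N\delta,\qquad Nr_N(p)=\sum_{|x|=N}\frac{u(x)^2}{c(x)}p^x-N^2\delta^2 .
\end{equation}
The constraint is linear, and the variance is jointly convex in $(c,u)$.

The definition of $V$ involves only unbiased procedures that treat the strata separately. Our first theorem shows that nothing is gained by allowing bias, or by linking the strata in the design or the analysis. For a set $\calU$ of profiles, let
\[
\calM_n(\calU)=\inf_{\text{designs}}\ \inf_{\hat\delta}\ \sup_{P:\,\mu_n(P)\in\calU}nE_P(\hat\delta-\ate)^2,
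\]
where $\hat\delta$ ranges over all functions of the data and the seed.

\begin{theo}\label{th:bound}
The functional $V$ is continuous, and $V\ge\Vcl$. For every nonempty open set $\calU$ of profiles,
\[
\lim_{n\to\infty}\calM_n(\calU)=\sup_{\mu\in\calU}V(\mu).
\]
\end{theo}

Shrinking $\calU$ to a point shows that $V(\mu)$ is the exact local asymptotic minimax risk at $\mu$. The best rule depends on $\mu$, which is unknown. The next theorem shows that this costs nothing to first order.

\begin{theo}\label{th:attain}
There are designs, estimators $\hat\delta$, and variance estimators $\hat V$, depending only on $n$ and $\Pi$, with the following properties.
\begin{enumerate}
\item[(a)] $E_P\hat\delta=\ate$ for every $n$ and every population $P$.
\item[(b)] As $n\to\infty$, with suprema over all populations,
\[
\sup_P\big|n\var_P(\hat\delta)-V\{\mu_n(P)\}\big|\to0,\qquad \sup_PE_P\big|\hat V-V\{\mu_n(P)\}\big|\to0 .
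\]
\item[(c)] $\sqrt n(\hat\delta-\ate)/\hat V^{1/2}\xrightarrow{d}N(0,1)$ along every sequence $P_n$ with $\liminf V\{\mu_n(P_n)\}>0$.
\end{enumerate}
\end{theo}

The procedure uses a vanishing fraction of the patients as a pilot, selects a stratum rule, and applies it to the remaining patients. With sparse strata, almost every pilot patient is alone in his or her stratum. The few strata with several pilot patients nevertheless carry enough information to select the rule.

For $\Pi=\{\pi\}$, Theorem \ref{th:attain} gives an efficient analysis of the trials considered by Qiu et al.\ (2024). It needs neither restricted heterogeneity nor two patients per arm in each stratum. Its asymptotic variance equals that of post-stratification when strata are large. It never exceeds that of the unadjusted estimator, as one sees by using the score $\sum_j\phi_j(\pi,m)$ with the best constant $m$. A biased estimator such as $\hat\delta_{\rm MH}$ can have variance below $V$ at particular profiles, but its mean squared error cannot stay below $V$ on any neighborhood.

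\subsection{The biased coin and a corrected MH estimator}

Call a profile \emph{null} if $p_0=p_1$ almost surely, and write $p$ for the common value. Null profiles are the limits of all sequences with $\sum_k\rho_k|\delta_k|\to0$, so they govern power against small effects. Suppose that $p$ is independent of $\lambda$ and has a nondegenerate distribution $H$ on $(0,1)$. Put
\[
m=E_H(p),\qquad\sigma^2=E_H\{p(1-p)\},\qquad\kappa=\sigma^2/\var_H(p).
\]
The within-stratum correlation of the outcomes is $1/(1+\kappa)$.

For $0\le\eta\le1/2$, Efron's biased coin assigns the arm that is behind in the patient's stratum with probability $1-\eta$, and tosses a fair coin at a tie. Let $d_N$ be the expected squared difference between the arm sizes after $N$ patients. The case $\eta=1/2$ is simple randomization, with $d_N=N$. The case $\eta=0$ is permuted blocks of size two, with $d_N=I(N\text{ odd})$. Define $\gamma_N=1-d_N/\{N(N+\kappa)\}$ and
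\begin{equation}\label{eq:cmh}
\hat\delta_\kappa=\frac4n\sum_{k:\,n_k\ge1}\frac1{\gamma_{n_k}}\left\{\Big(n_{11k}+\frac{\kappa m}2\Big)-\frac{(n_{.1k}+\kappa/2)(n_{1.k}+\kappa m)}{n_k+\kappa}\right\}.
\end{equation}
The term in braces is the MH numerator after adding $\kappa m/2$ to both responder cells and $\kappa(1-m)/2$ to both non-responder cells. For uniform $H$, this is the customary addition of $1/2$ to every cell.

\begin{theo}\label{th:beta}
Let $\Pi=[\eta,1-\eta]$, let $\mu$ be a null profile as above, and set
\[
V_*=4\sigma^2\Big\{1+\sum_{N\ge1}\frac{d_N}{N(N+\kappa)-d_N}\int q_N\,d\mu\Big\}.
\]
\begin{enumerate}
\item[(a)] Under Efron's biased coin within strata, $\hat\delta_\kappa$ is unbiased for $\ate$ in every population, null or not. If $\mu_n(P_n)\to\mu$, then $n\var(\hat\delta_\kappa)\to V_*$.
\item[(b)] If $H$ is a beta distribution, then $V(\mu)=V_*$.
\end{enumerate}
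\end{theo}

Thus, in the beta-binomial model, no design with assignment probabilities in $[\eta,1-\eta]$ and no analysis improves on this pair in the local minimax sense. The beta distribution is also least favorable among distributions with the same mean and variance. Misspecifying $m$ or $\kappa$ affects the variance of $\hat\delta_\kappa$ but causes no bias.

The term in braces in \eqref{eq:cmh} is proportional to the generalized least squares score that recovers inter-block information (Yates 1940). Comparisons of biased coins by balance and power are also well established (Baldi Antognini 2008). What Theorem \ref{th:beta} adds is optimality against nonlinear estimators and response-adaptive designs. Without the beta assumption, a simple procedure is still close to optimal.

\begin{coro}\label{cor:blocks}
Let $\Pi=[0,1]$ and let $\mu$ be any null profile. Choose $m_1\in[0,1]$ with $\int e^{-\lambda}(p-m_1)\,d\mu=0$. Under permuted blocks of size two within strata, the estimator
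\[
\frac1n\Big\{\sum_{k:\,n_k\ge2}n_k\hat\delta_k+\sum_{i:\,n_{Z_i}=1}2(2A_i-1)(Y_i-m_1)\Big\}
\]
is unbiased in every population. If $\mu_n(P_n)\to\mu$, then $n$ times its variance converges to a limit of at most $1.044\,V(\mu)$.
\end{coro}

\section{Extensions}\label{sec:ext}

\subsection{Attainability of the classical bound}

One might hope that a sufficiently adaptive design restores the classical bound. It does so only in degenerate cases.

\begin{prop}\label{prop:classical}
Let $\Pi=[0,1]$, and suppose that $p\in(0,1)^2$ almost surely under $\mu$. Then $V(\mu)=\Vcl(\mu)$ if and only if, on $\{\lambda<\infty\}$, either $p$ is almost surely constant or $p_0+p_1=1$ almost surely.
\end{prop}

\subsection{Response-adaptive designs without a treatment effect}

In the classical theory, outcomes help the design only by revealing the Neyman allocation. At a null profile, that allocation is 1:1 in every stratum, so nothing is gained. This conclusion fails with sparse strata.

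Let $p\sim H$ on $(0,1)$, let $Y_1,Y_2,Y_3$ be independent Bernoulli$(p)$ variables given $p$, and put $t_y=P(Y_3=1\mid Y_1+Y_2=y)$.

\begin{prop}\label{prop:adaptive}
Let $\Pi=[0,1]$ and suppose that $t_0+t_2\ne2t_1$. Let $\mu$ be the null profile with $p\sim H$ and a single expected stratum size $\lambda$. If $\lambda>0$ is small enough, there is $\Delta>0$ such that
\[
\liminf_{n\to\infty}\calM_n^{\rm blind}(\calU)\ge V(\mu)+\Delta
\]
for every open neighborhood $\calU$ of $\mu$. Here $\calM_n^{\rm blind}$ is the minimax risk over outcome-blind designs and all estimators.
\end{prop}

The condition fails for beta distributions, as Theorem \ref{th:beta} requires. It holds, for example, if $H$ is uniform on $\{1/4,1/2\}$, where $(t_0,t_1,t_2)=(17/52,11/28,9/20)$. The improving design tilts the third assignment in a stratum when the first two outcomes disagree. By Corollary \ref{cor:blocks}, the gain is small.

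\section{A numerical illustration}\label{sec:num}

Table \ref{tab} evaluates the formulas for uniform baseline risks, so that $m=1/2$, $\sigma^2=1/6$, and $\kappa=2$. All strata have expected size $\lambda$. Under simple 1:1 randomization, $n^{-1}\sum_kw_k$ converges to $(\lambda-1+e^{-\lambda})/(4\lambda)$. The asymptotic variance of $\sqrt n\,\hat\delta_{\rm MH}$ under no effect is therefore $4\sigma^2\lambda/(\lambda-1+e^{-\lambda})$.

\begin{table}[ht]
\centering
\caption{Asymptotic variances, scaled by $n$, under no treatment effect and uniform baseline risks. Entries are computed from formulas, not simulated.}\label{tab}
\begin{tabular}{llcccc}
\toprule
Design & Analysis & $\lambda=1$ & $\lambda=2$ & $\lambda=4$ & $\lambda=8$\\
\midrule
Simple 1:1 & Unadjusted & 1.000 & 1.000 & 1.000 & 1.000\\
Simple 1:1 & MH & 1.812 & 1.174 & 0.883 & 0.762\\
Simple 1:1 & Efficient & 0.912 & 0.856 & 0.792 & 0.740\\
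Best of all designs & Efficient & 0.798 & 0.727 & 0.685 & 0.671\\
\midrule
\multicolumn{2}{l}{Classical bound (unattainable)} & 0.667 & 0.667 & 0.667 & 0.667\\
\bottomrule
\end{tabular}
\end{table}

The first two rows cross, in line with the inconclusive comparisons of Qiu et al.\ (2024). The efficient analysis improves on both, and the design gives a further gain that no analysis can reproduce. At $\lambda=4$, the MH estimator under simple randomization has a variance 29\% above the optimum.

\section{Discussion}\label{sec:disc}

We have determined the first-order limit of precision for a stratified trial with a binary outcome. The main conclusions are as follows.
\begin{enumerate}
\item In every asymptotic regime, the limit over all designs and estimators is $V(\mu)$ in \eqref{eq:V}.
\item One exactly unbiased procedure attains this limit uniformly over populations and yields valid Wald intervals.
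\item With beta-distributed baseline risks and small effects, Efron's biased coin and a corrected MH estimator are jointly optimal.
\item With sparse strata, the classical bound is generally unattainable. The randomization scheme matters even after efficient adjustment, and outcomes can help the design even under no effect.
\end{enumerate}

Two practical points follow. First, when strata are small and prognostic, adjustment at the analysis stage cannot replace balance within strata. Theorem \ref{th:beta} quantifies the cost of making assignments less predictable. Second, for small effects there is little reason to use an elaborate design for the sake of precision. The procedures in Theorem \ref{th:beta} and Corollary \ref{cor:blocks} do not use outcomes during enrollment, so they remain available when responses are delayed.

The results have limitations. Theorem \ref{th:attain} gives no rate of convergence, and its construction is not meant as a ready-to-use algorithm. For general profiles, it assumes that outcomes are observed promptly. Profiles also ignore the stratum labels. If the labels have known structure, such as additive effects of crossed factors, then a design such as minimization may exploit information that our model excludes. The corresponding bound for crossed factors with many levels remains open.

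\section*{References}
{\small\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
\item Bai, Y., Liu, J., Shaikh, A. M., and Tabord-Meehan, M. (2023). On the efficiency of highly stratified experiments. arXiv:2307.15181.
\item Baldi Antognini, A. (2008). A theoretical analysis of the power of biased coin designs. \emph{J. Statist. Plann. Inference}, 138:1792--1798.
\item Bickel, P. J. and Klaassen, C. A. J. (1986). Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. \emph{Adv. Appl. Math.}, 7:55--69.
\item Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.
\item Efron, B. (1971). Forcing a sequential experiment to be balanced. \emph{Biometrika}, 58:403--417.
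\item Elfving, G. (1952). Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.}, 23:255--262.
\item Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci.}, 39:42--47.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. \emph{Bernoulli}, 1:59--79.
\item Girshick, M. A., Mosteller, F., and Savage, L. J. (1946). Unbiased estimates for certain binomial sampling problems with applications. \emph{Ann. Math. Statist.}, 17:13--23.
\item Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika}, 43:45--63.
\item Greenland, S. and Robins, J. M. (1985). Estimation of a common effect parameter from sparse follow-up data. \emph{Biometrics}, 41:55--68.
\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica}, 66:315--331.
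\item Hahn, J., Hirano, K., and Karlan, D. (2011). Adaptive experimental design using the propensity score. \emph{J. Bus. Econom. Statist.}, 29:96--108.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Kato, M., Ishihara, T., Honda, J., and Narita, Y. (2020). Efficient adaptive experimental design for average treatment effect estimation. arXiv:2002.05308.
\item Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.
\item Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. \emph{J. Natl. Cancer Inst.}, 22:719--748.
\item Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. \emph{Biometrics}, 31:103--115.
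\item Qiu, X., Qian, Y., Yi, J., Wang, J., Du, Y., Yi, Y., and Ye, T. (2024). Clarifying the role of the Mantel-Haenszel risk difference estimator in randomized clinical trials. arXiv:2408.12541.
\item Spiess, J. (2025). Optimal estimation when researcher and social preferences are misaligned. \emph{Econometrica}, 93.
\item Strasser, H. (1996). Asymptotic efficiency of estimates for models with incidental nuisance parameters. \emph{Ann. Statist.}, 24:879--901.
\item Sudijono, T., Dobriban, E., and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.
\item van der Vaart, A. (1991). On differentiable functionals. \emph{Ann. Statist.}, 19:178--204.
\item Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. \emph{Evaluation Review}, 42:458--488.
\item Yates, F. (1940). The recovery of inter-block information in balanced incomplete block designs. \emph{Ann. Eugenics}, 10:317--325.
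\item Ye, T., Yi, Y., and Shao, J. (2022). Inference on the average treatment effect under minimization and other covariate-adaptive randomization methods. \emph{Biometrika}, 109:33--47.
\item Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\item Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. \emph{Ann. Statist.}, 33:2022--2041.
\end{list}}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large Supplementary Materials}\end{center}

Section S1 establishes properties of stratum rules, and Section S2 proves the results of the main text.

\section{Additional results on stratum rules}

\begin{lemma}\label{lem:table}
Given $N$, the final table has probabilities $c(x)p^x$, where $0\le c(x)\le2^{|x|}$. The set $\calC$ of achievable weights is convex. Any score can be replaced by a function of the table without increasing any $r_N(p)$. Any score that is unbiased at size $N$ satisfies $r_N\ge s$.
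\end{lemma}

\begin{proof}
The likelihood of the record is $p^x$ times a factor free of $p$. This gives the form of the probabilities, and taking $p=(1/2,1/2)$ gives the bound on $c$. It also shows that the table is sufficient, so the Rao-Blackwell theorem applies. Convexity follows by letting the seed choose between two policies.

Let $p\in(0,1)^2$ and $S_a=\sum_jI(A_j=a)(Y_j-p_a)$. These are orthogonal martingales. They satisfy $ES_1^2=N\bar\pi\sigma_1^2$ and $ES_0^2=N(1-\bar\pi)\sigma_0^2$, where $\bar\pi\in\Pi$ is the expected fraction treated. Differentiating the unbiasedness identity gives
\begin{equation}\label{eq:deriv}
E_p(fS_1)=N\sigma_1^2,\qquad E_p(fS_0)=-N\sigma_0^2 .
\end{equation}
Hence $0<\bar\pi<1$, and Bessel's inequality gives $r_N\ge\sigma_1^2/\bar\pi+\sigma_0^2/(1-\bar\pi)\ge s$. Since $r_N$ is a polynomial, the inequality extends to the boundary.
\end{proof}

To \emph{apply} a rule in a trial, draw $n$ independent uniform times as part of the seed, and give the $i$th smallest to patient $i$. Run the policy in each stratum with its own seed, and report $\hat\delta=n^{-1}\sum_kf_k$. Empty strata contribute zero.

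Call a rule \emph{regular} if $r_N$ converges uniformly on $[0,1]^2$ to a limit $r_\infty$. For such a rule, define
\[
v(\theta)=r_\infty(p)+\sum_Nq_N(\lambda)\{r_N(p)-r_\infty(p)\},\qquad R(\mu)=\var_\mu(\delta)+\int v\,d\mu .
\]
The series converges uniformly, so $v$ and $R$ are continuous. Since $r_\infty\ge s$, we have $R\ge V$.

\begin{lemma}\label{lem:apply}
Applying any rule gives an unbiased estimator of $\ate$. For a regular rule,
\[
\sup_P|n\var_P(\hat\delta)-R\{\mu_n(P)\}|\to0 .
\]
\end{lemma}

\begin{proof}
The pairs of times and strata are distributed as $n$ independent pairs sorted by time. Given the sizes $(n_k)$, the strata are therefore independent single-stratum experiments. In the decomposition
\begin{equation}\label{eq:decomp}
n(\hat\delta-\ate)=\sum_k(f_k-n_k\delta_k)+\sum_i(\delta_{Z_i}-\ate),
\end{equation}
the first sum has conditional mean zero, and the second is a centered function of the sizes. This proves unbiasedness, and also gives
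\[
n\var(\hat\delta)=\var(\delta_Z)+\sum_k\rho_k\,E\,r_{1+{\rm Bin}(n-1,\rho_k)}(p_k).
\]
For each fixed $N$, $P\{{\rm Bin}(n-1,\rho)=N-1\}-q_N(n\rho)\to0$ uniformly in $\rho\in[0,1]$. Indeed, this is the Poisson limit when $n\rho$ is bounded, and both terms are small when $n\rho$ is large. The uniform convergence of $r_N$ handles large $N$.
\end{proof}

We next construct \emph{two-part rules}. Fix an integer $M$, a number $\xi>0$, and a policy with a table score that is unbiased for sizes up to $M$. Use this policy for the first $M$ patients, and use this score if $N\le M$.

Later patients follow an adaptive Neyman allocation, as in Kato et al.\ (2020). Let $\pi_\xi(p)$ minimize $(\sigma_1^2+\xi)/\pi+(\sigma_0^2+\xi)/(1-\pi)$ over $\Pi\cap(0,1)$. It is continuous in $p$ and stays in a compact subset of $(0,1)$. For patient $j>M$, let $\hat p$ be the inverse probability weighted estimate of $p$ from patients $M+1,\dots,j-1$. Truncate it to $[0,1]^2$, and take $(1/2,1/2)$ if $j=M+1$. Set $\pi_j=\pi_\xi(\hat p)$ and $m_j=(1-\pi_j)\hat p_1+\pi_j\hat p_0$. For $N>M$, the score is
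\[
f=\frac N{N-M}\sum_{j=M+1}^N\phi_j(\pi_j,m_j).
\]

The terms $\phi_j-\delta$ are bounded martingale differences, so $f$ is unbiased and
\begin{equation}\label{eq:transient}
r_N\le C_\xi N/(N-M)\qquad(N>M),
\end{equation}
where $C_\xi$ does not depend on $M$. As $j\to\infty$, $\hat p\to p$ in $L^2$ uniformly in $p$. By \eqref{eq:one}, the conditional variance of $\phi_j$ then converges in $L^1$, uniformly in $p$, to
\[
s_\xi(p)=\sigma_1^2/\pi_\xi(p)+\sigma_0^2/\{1-\pi_\xi(p)\}.
\]
Thus the rule is regular, with $r_\infty=s_\xi$. Also, $s_\xi\to s$ boundedly as $\xi\to0$.

Finally, define the truncated bound
\[
V_M(\mu)=\var_\mu(\delta)+\inf\sum_{N\le M}\int q_Nr_N\,d\mu+\int\Big(1-\sum_{N\le M}q_N\Big)s\,d\mu,
\]
where the infimum is over policies and scores that are unbiased for sizes up to $M$.

\begin{lemma}\label{lem:cont}
We have $V_M\uparrow V$, and $V$ is continuous. For each $\epsilon>0$, there are finitely many two-part rules such that $\min_jR_j(\mu)\le V(\mu)+\epsilon$ for all $\mu$.
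\end{lemma}

\begin{proof}
Lemma \ref{lem:table} gives $\Vcl\le V_M\le V_{M+1}\le V$.

Fix $\mu$ and put $\bar q_N=\int q_N\,d\mu$. Build a two-part rule from a policy and score within $\epsilon$ of the infimum in $V_M(\mu)$. By \eqref{eq:transient},
\[
R(\mu)\le V_M(\mu)+\epsilon+\int(s_\xi-s)\,d\mu+C_\xi\sum_{N>M}\bar q_N\frac N{N-M}.
\]
The terms with $N>2M$ sum to at most $2\sum_{N>2M}\bar q_N$, which tends to zero. Let $e_M$ be the sum of the terms with $M<N\le2M$. Then
\[
\sum_{M\ge2}\frac{e_M}{M\log M}\le\sum_N\bar q_N\frac{2(1+\log N)}{\log\max(2,N/2)}<\infty .
\]
Since $\sum_M1/(M\log M)$ diverges, $\liminf e_M=0$. Choose first $\epsilon$ and $\xi$ small, and then a suitable large $M$. This gives $\inf R(\mu)\le\sup_MV_M(\mu)$, where the infimum is over two-part rules. Together with $V_M\le V\le R$, we obtain
\[
V=\sup_MV_M=\inf R .
\]

As an infimum of continuous functions, $V$ is upper semicontinuous. For lower semicontinuity, \eqref{eq:convex} expresses $V_M$ as a continuous function of $\mu$ plus
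\begin{equation}\label{eq:lsc}
\inf_{c,u}\sum_{1\le|x|\le M}\frac{u(x)^2}{|x|\,c(x)}\,a_\mu(x),\qquad a_\mu(x)=\int q_{|x|}(\lambda)p^x\,d\mu .
\end{equation}
If $\mu_j\to\mu$, then eventually $a_{\mu_j}\ge(1-\epsilon)a_\mu$ on these finitely many tables. So \eqref{eq:lsc} is lower semicontinuous, and hence so are $V_M$ and $V$.

The sets $\{R<V+\epsilon\}$ form an open cover of the compact space of profiles. A finite subcover gives the last claim.
\end{proof}

\section{Technical proofs}

\subsection{Proof for Theorem \ref{th:bound}}\label{pf:bound}

Continuity and $V\ge\Vcl$ follow from Lemma \ref{lem:cont}. The upper bound follows from Theorem \ref{th:attain}, whose proof does not use the present theorem.

Call a profile \emph{smooth} if it has a positive Lebesgue density on a box $[\lambda_-,\lambda_+]\times[0,1]^2$, with $0<\lambda_-<\lambda_+<\infty$, and no mass elsewhere. Smooth profiles are dense. It therefore suffices to prove $\liminf\calM_n(\calU)\ge V(\mu)$ for smooth $\mu\in\calU$. Define
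\[
\bar\lambda=\Big(\int\lambda^{-1}d\mu\Big)^{-1},\qquad dG=\frac{\bar\lambda}{\lambda}\,d\mu,\qquad\bar\delta=\int\delta\,d\mu,\qquad\psi=\lambda(\delta-\bar\delta).
\]
Then $G$ is a probability measure with $\int\lambda\,dG=\bar\lambda$ and $\int\psi\,dG=0$. For every table $x$, including the empty table (for which $c(x)=1$), and every bounded measurable $h$, put
\[
L_x(\theta)=\frac{e^{-\lambda}\lambda^{|x|}}{|x|!}p^x,\qquad\ell(x)=\int L_x\,dG,\qquad\langle h\rangle_x=\frac{\int hL_x\,dG}{\ell(x)} .
\]

\medskip\noindent(a) \textbf{A direction that is difficult for every policy.} Let
\[
\Phi(c,h)=2\int h\psi\,dG-\sum_xc(x)\ell(x)\langle h\rangle_x^2 .
\]
We claim that, for every $\epsilon>0$, there is a bounded $h$ with $\int h\,dG=0$ such that
\begin{equation}\label{eq:hard}
\Phi(c,h)-\int\psi^2dG\ge\bar\lambda\{V(\mu)-\epsilon\}\qquad\text{for all }c\in\calC .
\end{equation}

The closure $\overline\calC$ in the product topology is compact and convex. For $c\in\overline\calC$, the weights $c\ell$ form a probability distribution under which the law of $|x|$ does not depend on $c$. Hence $\Phi$ is affine and continuous in $c$. It is also concave in $h$. For such a function, the minimax theorem of Fan (1953) gives $\sup_h\min_c\Phi=\min_c\sup_h\Phi$. Centering $h$ does not decrease $\Phi$. So it suffices to show that, for each $c\in\overline\calC$,
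\[
S:=\sup_h\Phi(c,h)\ge\int\psi^2dG+\bar\lambda V(\mu).
\]

Suppose that $S<\infty$. Rescaling $h$ shows that $(\int h\psi\,dG)^2\le S\sum_xc\ell\langle h\rangle_x^2$ for all bounded $h$. By the Riesz representation theorem, there is $F$ with $\sum_xc\ell F^2\le S$ and $\int h\psi\,dG=\sum_xc\ell F\langle h\rangle_x$ for all such $h$. Fubini's theorem gives
\[
\sum_xc(x)F(x)L_x(\theta)=\lambda(\delta-\bar\delta)
\]
for almost every $\theta$ in the box, with absolute convergence. Multiply by $e^\lambda$ and compare power series in $\lambda$. This yields $\sum_{|x|=N}cFp^x=N(\delta-\bar\delta)$ for almost every $p$, and hence for every $p$.

Thus $f(x)=F(x)+|x|\bar\delta$ satisfies the constraint in \eqref{eq:convex}. With $r_N$ defined by \eqref{eq:convex},
\begin{align*}
\sum_xc\ell F^2&=\int\Big\{\lambda\sum_Nq_Nr_N+(\lambda+\lambda^2)(\delta-\bar\delta)^2\Big\}dG\\
&=\int\psi^2dG+\bar\lambda\Big\{\var_\mu(\delta)+\sum_N\int q_Nr_N\,d\mu\Big\}.
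\end{align*}
Fix $M$ and take $c_j\in\calC$ converging to $c$. For large $j$, the score $cf/c_j$ is unbiased under $c_j$ for sizes up to $M$, and its variances converge to those of $(c,f)$. The last expression in braces is therefore at least $V_M(\mu)-\int(1-\sum_{N\le M}q_N)s\,d\mu$. This tends to $V(\mu)$ as $M\to\infty$, which proves \eqref{eq:hard}.

\medskip\noindent(b) \textbf{A Bayes risk bound for Poisson arrivals.} Let $K=\lceil(1+\epsilon)n/\bar\lambda\rceil$ and $g=h-\psi$. Draw $t$ from a squared-cosine density $\omega$ on $[-K^{-1/3},K^{-1/3}]$. It vanishes at the endpoints and has Fisher information $O(K^{2/3})$. Given $t$, draw $\theta_1,\dots,\theta_K$ independently from $(1+tg)\,dG$.

Patients of stratum $k$ arrive as a Poisson process with rate $\lambda_k$. Run an arbitrary design on the first $n$ arrivals, and use a fixed probability in $\Pi$ afterward. Let $\mathcal O$ consist of the seed and the full record up to time 1, and let $x_k$ be the table of stratum $k$ at time 1. We use three facts.

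First, the likelihood of $\mathcal O$ is $\prod_kL_{x_k}(\theta_k)$ times a factor free of the parameters. Given $(t,\mathcal O)$, the $\theta_k$ are therefore independent, and $\psi(\theta_k)$ has mean
\[
m_t(x_k)=\frac{\langle\psi\rangle_{x_k}+t\langle\psi g\rangle_{x_k}}{1+t\langle g\rangle_{x_k}} .
\]

Second, the score for $t$ is $\sum_kz_t(x_k)$, where $z_t(x)=\langle g\rangle_x/(1+t\langle g\rangle_x)$. Given $t$, its terms have mean zero and are uncorrelated. To see this, give each stratum its own parameter $t_k$. The likelihood ratio $\prod_k(1+t_k\langle g\rangle_{x_k})$ integrates to one identically. Differentiate this identity in $t_k$, and then in $t_l$ for $l\neq k$.

Third, given $t$, the table $x_k$ has distribution
\begin{equation}\label{eq:marg}
c_{k,t}(x)\,\ell(x)\,(1+t\langle g\rangle_x)\qquad\text{for some }c_{k,t}\in\calC .
\end{equation}
Indeed, absorb into the seed the parameters, arrival times, potential outcomes, and coins of all other strata. Given $t$, this enlarged seed is independent of the parameter, arrivals, and potential outcomes of stratum $k$. The design then acts on stratum $k$ as a policy.

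Now let $T$ be a bounded function of $\mathcal O$. Put $W=T-\sum_km_t(x_k)$ and $\mathcal S=\sum_kz_t(x_k)+\omega'(t)/\omega(t)$. Integration by parts in $t$ gives $E(W\mathcal S)=\sum_kE\,\partial_tm_t(x_k)$. The second fact gives $E\mathcal S^2=\sum_kEz_t(x_k)^2+o(K)$. Using the first fact and $W^2\ge2W\mathcal S-\mathcal S^2$, we obtain
\[
E\Big\{T-\sum_k\psi(\theta_k)\Big\}^2\ge\sum_kE\big[\var\{\psi(\theta_k)\mid t,x_k\}+2\partial_tm_t(x_k)-z_t(x_k)^2\big]-o(K).
\]
Because $\psi$ and $g$ are bounded, the bracket at $x_k=x$ equals, up to a uniform $O(|t|)$ error,
\[
\langle\psi^2\rangle_x-\langle\psi\rangle_x^2+2\big(\langle\psi g\rangle_x-\langle\psi\rangle_x\langle g\rangle_x\big)-\langle g\rangle_x^2=\langle2h\psi-\psi^2\rangle_x-\langle h\rangle_x^2 .
\]
By \eqref{eq:marg}, its expectation given $t$ is $\Phi(c_{k,t},h)-\int\psi^2dG+O(|t|)$. Hence \eqref{eq:hard} gives
\begin{equation}\label{eq:bayes}
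E\Big\{T-\sum_k\psi(\theta_k)\Big\}^2\ge K\bar\lambda\{V(\mu)-\epsilon\}-o(K),
\end{equation}
uniformly over designs and $T$.

\medskip\noindent(c) \textbf{Return to a trial with $n$ patients.} Let $\Lambda=\sum_k\lambda_k$. Given the parameters, the first $n$ arrivals form a trial from the population $Q$ with $\rho_k=\lambda_k/\Lambda$.

Take $\epsilon$ so small that the image of $\mu$ under $\lambda\mapsto\lambda/(1+\epsilon)$ lies in $\calU$. Apply Hoeffding's inequality to $\Lambda$ and to finitely many continuous test functions, and use a Poisson tail bound. Outside an event of exponentially small probability, $\mu_n(Q)\in\calU$ and at least $n$ patients arrive by time 1.

Let $\hat\delta$ be any estimator, truncated to $[-1,1]$ without loss. Set $T=K\bar\lambda(\hat\delta-\bar\delta)$ if $n$ patients arrive by time 1, and $T=0$ otherwise. Both $\sum_k\psi(\theta_k)$ and $\Lambda-K\bar\lambda$ have $L^4$ norm $O(K^{2/3})$, and $\Lambda\ge K\lambda_-$. Thus
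\[
\ate(Q)-\bar\delta=\frac{\sum_k\psi(\theta_k)}{\Lambda}=\frac{\sum_k\psi(\theta_k)}{K\bar\lambda}+O_{L^2}(K^{-2/3}).
\]
The remainder is $o(n^{-1/2})$. So \eqref{eq:bayes} gives $\liminf\calM_n(\calU)\ge\{V(\mu)-\epsilon\}/(1+\epsilon)$. Let $\epsilon\to0$. \qed

\subsection{Proof for Theorem \ref{th:attain}}

\noindent(a) \textbf{What a pilot can estimate.} Fix $\zeta\in(0,1)$ and $\pi\in\Pi\cap(0,1)$. Assign the first $n_0=\lfloor\zeta n\rfloor$ patients by simple randomization with probability $\pi$. Let $w$ be continuous on $\Theta$, with $w(0,\cdot)$ affine. We claim that, for each $\epsilon>0$, some statistic $\hat W$ of the pilot satisfies
\begin{equation}\label{eq:pilot}
\limsup_n\ \sup_PE_P\Big|\hat W-\int w\,d\mu_n(P)\Big|\le\epsilon .
\end{equation}

For integers $i,j\ge0$ and $r\ge\max(1,i+j)$, let
\[
b_{ijr}(\theta)=p_0^ip_1^j\,P\{{\rm Poisson}(\zeta\lambda)\ge r-1\},
\]
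where the probability is one at $\lambda=\infty$. Let $n_k^0$ be the pilot size of stratum $k$. Let $U_k$ be the $U$-statistic in that stratum whose kernel is a product of $i$ factors $(1-A)Y/(1-\pi)$ and $j$ factors $AY/\pi$ from distinct patients.

The statistic $n_0^{-1}\sum_kn_k^0I(n_k^0\ge r)U_k$ changes by $O(1/n_0)$ when one patient is replaced. Its variance is thus $O(1/n_0)$ by the Efron-Stein inequality. Its mean is
\[
\sum_k\rho_kp_{0k}^ip_{1k}^jP\{{\rm Bin}(n_0-1,\rho_k)\ge r-1\}=\int b_{ijr}\,d\mu_n(P)+o(1),
\]
uniformly in $P$. It therefore suffices to show that $w$ lies in the uniformly closed span of the $b_{ijr}$.

Let $\nu$ be a finite signed measure that annihilates every $b_{ijr}$. Put $l=\max(i+j-1,0)$. The function
\[
z\mapsto\int_{\lambda<\infty}e^{-z\lambda}\lambda^lp_0^ip_1^j\,d\nu
\]
is analytic for ${\rm Re}\,z>0$. Since $\nu$ annihilates each $b_{ijr}-b_{ij,r+1}$, this function and all its derivatives vanish at $\zeta$. It is therefore identically zero. By uniqueness of Laplace transforms, the $\lambda$-marginal of $\lambda^lp_0^ip_1^j\,d\nu$ vanishes on $[0,\infty)$.

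Letting $i$ and $j$ vary shows that $\nu=0$ on $\{0<\lambda<\infty\}$. The cases $i+j\le1$ show that the part of $\nu$ on $\{\lambda=0\}$ annihilates affine functions. The functions $b_{ijr}$ with $r\ge2$ vanish at $\lambda=0$, so they then show that $\nu=0$ on $\{\lambda=\infty\}$. Hence $\int w\,d\nu=0$, and the Hahn-Banach theorem proves \eqref{eq:pilot}.

\medskip\noindent(b) \textbf{Asymptotic normality for a fixed two-part rule.} Consider \eqref{eq:decomp}. Given the sizes, reveal the strata one after another. The first sum becomes a martingale whose increments are bounded by a constant depending only on the rule. It has one increment for a stratum with $1\le n_k\le M$, and $n_k-M$ increments for a larger stratum.

Its predictable variation is $\sum_kQ_k$, where the $Q_k$ are conditionally independent and $0\le Q_k\le Cn_k$. By the construction of the rule,
\[
E\{|Q_k-n_kr_\infty(p_k)|\mid n_k\}\le n_ke(n_k),
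\]
with $e(N)\to0$ not depending on $p_k$. Fix $L$, and replace $Q_k$ by $n_kr_\infty(p_k)$ whenever $n_k>L$. This changes the sum by at most $n\sup_{N>L}e(N)$ in $L^1$. The modified sum has conditional variance at most $C^2Ln$. Its conditional mean has bounded differences in $Z_1,\dots,Z_n$, and so has variance $O(n)$.

Letting $n\to\infty$ and then $L\to\infty$ shows that $n^{-1}\sum_k(Q_k-EQ_k)\to0$ in $L^1$, uniformly in $P$. A martingale array with uniformly vanishing increments, whose predictable variation converges in probability to a constant, is asymptotically normal (Hall and Heyde 1980, Corollary 3.1). Apply this to the first sum in \eqref{eq:decomp} conditionally on the sizes, and apply the ordinary central limit theorem to the second. Arguing along subsequences with convergent profiles, we find that the bounded Lipschitz distance between the law of $\sqrt n(\hat\delta-\ate)$ and $N[0,R\{\mu_n(P)\}]$ tends to zero uniformly in $P$.

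\medskip\noindent(c) \textbf{Selection of the rule.} Fix $\epsilon\in(0,1/2)$, and take the $J$ two-part rules given by Lemma \ref{lem:cont}. Put $w_j=v_j+\delta^2$, so that $R_j(\mu)=\int w_j\,d\mu-(\int\delta\,d\mu)^2$. The function $w_j(0,p)=E_p(f_j^2\mid N=1)$ is affine in $p$.

By uniform continuity, choose $\zeta\in(0,\epsilon)$ so that replacing $\lambda$ by $(1-\zeta)\lambda$ changes each $w_j$ by at most $\epsilon$. Use \eqref{eq:pilot} with tolerance $\epsilon/J$ to obtain $\hat W_1,\dots,\hat W_J$, and let $\hat\jmath$ minimize $\hat W_j$. Apply rule $\hat\jmath$ to the remaining $n-n_0$ patients as a fresh trial. Call its estimator $\hat\delta$, and set
\[
\hat V=\max\{\hat W_{\hat\jmath}-\min(\hat\delta^2,1),\ 1/n\}.
\]

Write $\mu_n=\mu_n(P)$. By Lemma \ref{lem:apply}, $\hat\delta$ is unbiased given the pilot, and $n-n_0$ times its conditional variance is within $\epsilon+o(1)$ of $R_{\hat\jmath}(\mu_n)$. Moreover,
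\[
R_{\hat\jmath}(\mu_n)\ge V(\mu_n),\qquad ER_{\hat\jmath}(\mu_n)\le V(\mu_n)+3\epsilon+o(1),
\]
uniformly in $P$. Since $V$ is bounded, both suprema in part (b) of the theorem are at most $C\epsilon$ for all $n\ge n(\epsilon)$, where $C$ depends only on $\Pi$. By step (b), we may also arrange that the law of $\sqrt n(\hat\delta-\ate)$ is within $C\sqrt\epsilon$ of $N\{0,V(\mu_n)\}$ in bounded Lipschitz distance, for all $P$.

The threshold $n(\epsilon)$ does not depend on $P$. Let $\epsilon=\epsilon_n\to0$ slowly enough that $n\ge n(\epsilon_n)$, and apply any fixed rule for the finitely many remaining $n$. All three assertions follow. \qed

\subsection{Proof for Theorem \ref{th:beta}}

In a stratum of size $N$, write $B_j=2A_j-1$, $D_j=\sum_{i\le j}B_i$, and $D=D_N$.

\medskip\noindent(a) \textbf{A coupling.} Take any policy with probabilities in $[\eta,1-\eta]$, and generate its coins from independent uniform variables $U_j$. When $D_{j-1}\ne0$, assign the arm that is behind exactly when $U_j$ is at most its assignment probability.

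Define $D^*_0=0$. Let $D^*_j=D^*_{j-1}-1$ if $D^*_{j-1}>0$ and $U_j\le1-\eta$, and let $D^*_j=D^*_{j-1}+1$ otherwise. This is the absolute imbalance under Efron's coin, and it depends only on the $U_j$.

We have $|D_j|\ge D^*_j$ for all $j$. Indeed, the two have the same parity. If they are equal at time $j-1$, then $|D|$ can decrease only when $D^*$ does. Comparison with a fair coin also gives $d_N\le N$ and $E(D_N^*)^4\le3N^2$.

\medskip\noindent(b) \textbf{Mean and variance of $\hat\delta_\kappa$.} Let $\hat p=(\sum_jY_j+\kappa m)/(N+\kappa)$ and
\[
T=\sum_jB_j(Y_j-\hat p)=\sum_j\Big(B_j-\frac D{N+\kappa}\Big)(Y_j-m).
\]
The term in braces in \eqref{eq:cmh} is $T/2$, so the score is $f=2T/\gamma_N$. Under Efron's coin and any $(p_0,p_1)$,
\[
E(T\mid B)=\frac{\kappa D}{N+\kappa}\Big(\frac{p_0+p_1}2-m\Big)+\frac\delta2\Big(N-\frac{D^2}{N+\kappa}\Big).
\]
Since $ED=0$, we obtain $ET=N\gamma_N\delta/2$, and $f$ is unbiased.

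By the moment bounds in (a), this conditional mean has variance $O(1)$. Also, $E\var(T\mid B)=N(\sigma_0^2+\sigma_1^2)/2+O(\sqrt N)$. So the rule is regular, with $r_\infty=2(\sigma_0^2+\sigma_1^2)$.

If $p_0=p_1\sim H$, then $(Y_1,\dots,Y_N)$ is independent of $B$, with common mean $m$ and covariance matrix $\sigma^2(I+\mathbf 1\mathbf 1^\top/\kappa)$. Hence $E(T^2\mid B)=\sigma^2\{N-D^2/(N+\kappa)\}$, and $\int r_N\,dH=4\sigma^2/\gamma_N$. Thus $R(\mu)=V_*$. Lemma \ref{lem:apply} proves the first assertion, and we also have $V(\mu)\le V_*$.

\medskip\noindent(c) \textbf{Lower bound for an arbitrary rule.} Let $p_0=p_1=p\sim H$. The outcomes are independent Bernoulli$(p)$ variables whatever the assignments, so we may generate $p$ and $Y=(Y_1,\dots,Y_N)$ independently of the $U_j$. The posterior of $p$ given the record depends only on $Y$. Put
\[
\tilde T=\sum_jB_j\{Y_j-E(p\mid Y)\}.
\]
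This is the conditional expectation of $S_1-S_0=\sum_jB_j(Y_j-p)$ given the record. By \eqref{eq:deriv}, and because $E(S_1-S_0)^2=N\sigma^2$,
\[
E(f\tilde T)=2N\sigma^2,\qquad E\tilde T^2=N\sigma^2-E\{D^2\var(p\mid Y)\}.
\]
The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:null}
\int r_N\,dH\ge\frac{4\sigma^4}{\sigma^2-E\{D^2\var(p\mid Y)\}/N}.
\end{equation}
By (a), $E\{D^2\var(p\mid Y)\}\ge d_NE\var(p\mid Y)$.

If $H$ is beta, its parameters sum to $\kappa$. Then $\var(p\mid Y)=E\{p(1-p)\mid Y\}/(N+\kappa)$, which has mean $\sigma^2/(N+\kappa)$. Thus $\int r_N\,dH\ge4\sigma^2/\gamma_N$ for every $N$. Since $s=4p(1-p)$ under the null, $V(\mu)\ge V_*$. \qed

\subsection{Proof for Corollary \ref{cor:blocks}}

For $N=1$, unbiasedness forces the overall treatment probability $\pi$ to lie in $(0,1)$. It also forces a table score to equal $\phi(\pi,m)$ for some $m$. At a null profile, \eqref{eq:one} shows that $\int q_1r_1\,d\mu$ is minimized by $(\pi,m)=(1/2,m_1)$.

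For $N\ge2$, blocks of size two fill both arms, so the score $N\hat\delta_k$ is unbiased. It has $r_N=2(\sigma_0^2+\sigma_1^2)$ for even $N$, and $N^2/(N^2-1)$ times this for odd $N$. The rule is regular, and
\[
R(\mu)-V_1(\mu)=\int4p(1-p)\sum_{N\ge3\text{ odd}}\frac{q_N(\lambda)}{N^2-1}\,d\mu .
\]
We have $\sum_{N\ge3\text{ odd}}q_N=(1-e^{-\lambda})^2/2\le1/2$ for finite $\lambda$, and $q_3\le2e^{-2}$. The inner sum is therefore at most $1/48+q_3/12<0.044$. Hence $R\le V_1+0.044\,\Vcl\le1.044\,V$, and Lemma \ref{lem:apply} completes the proof. \qed

\subsection{Proof for Proposition \ref{prop:classical}}

The claim is immediate if $\mu(\lambda<\infty)=0$, so assume otherwise. Expression \eqref{eq:one} equals $s(p)$ exactly when
\begin{equation}\label{eq:pair}
\pi=\frac{\sigma_1}{\sigma_0+\sigma_1},\qquad m=\frac{\sigma_0p_1+\sigma_1p_0}{\sigma_0+\sigma_1}.
\end{equation}
If one pair $(\pi,m)$ satisfies \eqref{eq:pair} almost surely on $\{\lambda<\infty\}$, then the score $\sum_j\phi_j(\pi,m)$ shows that $V=\Vcl$.

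Conversely, $V=\Vcl$ implies $V_1=\Vcl$. The integral of \eqref{eq:one} against $e^{-\lambda}d\mu$ is continuous in $(\pi,m)$. It diverges as $\pi\to0$, $\pi\to1$, or $|m|\to\infty$, so its infimum is attained. The minimizer must satisfy \eqref{eq:pair} almost surely on $\{\lambda<\infty\}$.

It remains to find when different values of $p$ share a pair $(\pi,m)$. Write ${\rm logit}\,p_1=2(a+b)$ and ${\rm logit}\,p_0=2(a-b)$. Then \eqref{eq:pair} reads
\[
{\rm logit}\,m=2a,\qquad\frac{1-\pi}\pi=\frac{1+\tanh a\tanh b}{1-\tanh a\tanh b}.
\]
These equations determine $p$ unless $a=0$. The case $a=0$ is $p_0+p_1=1$, and there $\pi=m=1/2$ for every $b$. \qed

\subsection{Proof for Proposition \ref{prop:adaptive}}

For weights $c$, let $J_N(c)$ be the infimum of $\int r_N\,dH$ over scores that are unbiased at size $N$. By \eqref{eq:convex}, $J_N$ is convex. It is invariant under exchanging the arms.

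It is also lower semicontinuous. To see this, note that $\int p^x\,dH>0$ and $c$ is bounded, so a bounded objective forces bounded $u$. The claim then follows because $u^2/c$ is jointly lower semicontinuous.

Let $c^0$ denote blocks of size two. By the proof of Corollary \ref{cor:blocks} and Lemma \ref{lem:table}, $c^0$ minimizes both $J_1$ and $J_2$.

\medskip\noindent(a) \textbf{Outcomes help when $N=3$.} Let $f$ be the optimal score for $c^0$ at $N=3$. By strict convexity it is unique, so it depends only on the table and changes sign when the arms are exchanged.

Consider tables with two treated patients, $i$ of whom respond, and one control with outcome $j$. Only these tables contribute terms in $p_1^2$ to $Ef$. Those terms must vanish, so $f=\alpha_j+\beta_ji$ on these tables.

Let $Y_T$ and $Y_C$ be the treated and control outcomes in the first block. Every statistic $(2A_3-1)g(Y_T,Y_C)$ has mean zero for all $p$, so the optimal $f$ is orthogonal to it. Thus $E(f\mid Y_T,Y_C,A_3)$ does not depend on $A_3$. At $(Y_T,Y_C)=(0,0)$, $(1,1)$, and $(1,0)$, respectively, this gives
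\[
\alpha_0+\beta_0t_0=0,\qquad\alpha_1+\beta_1(1+t_2)=0,\qquad\alpha_0+\beta_0(1+t_1)=-(\alpha_1+\beta_1t_1).
\]
Hence $\beta_0(1+t_1-t_0)=\beta_1(1+t_2-t_1)$. The two factors are positive and unequal, and $f\not\equiv0$. Therefore $\beta_0^2\ne\beta_1^2$.

Let $c^\epsilon$ keep the first block, treat the third patient with probability $1/2+\epsilon(Y_T-Y_C)$, and use a fair coin afterward. For small $|\epsilon|$, the score $c^0f/c^\epsilon$ is unbiased at $N=3$. The derivative of its second moment at $\epsilon=0$ is
\begin{align*}
&-E\big[(Y_T-Y_C)\{E(f^2\mid Y_T,Y_C,A_3=1)-E(f^2\mid Y_T,Y_C,A_3=0)\}\big]\\
&\qquad=-P(Y_T\ne Y_C)\,t_1(1-t_1)(\beta_0^2-\beta_1^2),
\end{align*}
where we used the equality of the conditional means. This is nonzero, so we can fix $\epsilon$ with $J_3(c^\epsilon)<J_3(c^0)$. Using the score $N(Y_T-Y_C)$ for $N\ge4$ gives
\begin{equation}\label{eq:upper}
V(\mu)\le q_1J_1(c^0)+q_2J_2(c^0)+q_3J_3(c^\epsilon)+O(\lambda^3)\qquad(\lambda\to0).
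\end{equation}

\medskip\noindent(b) \textbf{Outcome-blind designs cannot match this.} The weights of outcome-blind policies form a convex set, and an outcome-blind design induces such a policy in \eqref{eq:marg}. Repeat Section \ref{pf:bound} with this set in place of $\calC$, dropping the nonnegative terms with $N>3$. At each smooth $\mu'\in\calU$, this gives the lower bound
\[
L(\mu')=\var_{\mu'}(\delta)+\inf_{\rm blind}\sum_{N\le3}\int q_Nr_N\,d\mu' .
\]
The argument for \eqref{eq:lsc} shows that $L$ is lower semicontinuous. Hence $\liminf\calM_n^{\rm blind}(\calU)\ge L(\mu)$, and it remains to prove that $L(\mu)>V(\mu)$ for small $\lambda$.

Suppose not. Then, along a sequence $\lambda\to0$, there are outcome-blind weights $c_\lambda$ with
\[
\sum_{N\le3}q_NJ_N(c_\lambda)\le V(\mu)+\lambda^3 .
\]
By convexity, we may take them to be symmetric in the arms. Inequality \eqref{eq:null} gives $J_2(c_\lambda)\ge J_2(c^0)+C_HP(D_2\ne0)$ for some $C_H>0$. Since $q_2\sim\lambda$ and $q_3\sim\lambda^2/2$, comparison with \eqref{eq:upper} yields
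\[
P(D_2\ne0)=O(\lambda),\qquad\limsup_{\lambda\to0}J_3(c_\lambda)\le J_3(c^\epsilon).
\]

For an outcome-blind policy, the weights on tables of size three are determined by the distribution of $D_3$. Given $N=3$, the first two arrival times have a density at most three times their density given $N=2$. So $P(|D_3|=3)=O(\lambda)$, and by symmetry $c_\lambda\to c^0$ on tables of size three. Lower semicontinuity gives $J_3(c^0)\le J_3(c^\epsilon)$, which contradicts (a). \qed

\end{document}
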